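\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\operatorname{Id}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Pointwise Relative Lipschitz Continuity]{Oracle Complexity of Pointwise Relatively Lipschitz Continuous Convex Problems on Arbitrary Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Relative smoothness can be checked pointwise, by comparing two Hessians. The pointwise form of relative Lipschitz continuity is $\nabla f\nabla f^\top\preceq M^2\nabla^2d$, or equivalently $|f(x)-f(y)|\le M\sqrt{V(x,y)+V(y,x)}$, where $V$ is the Bregman divergence of the prox-function $d$. We determine the exponent with which the dimension enters the oracle complexity of this class. Consider any closed convex set in $\R^n$ and any continuously differentiable prox-function such that the Bregman ball of radius $R$ is bounded and contains a solution. We show that a randomized method finds an $\eps$-solution with $n^{1/2+o(1)}M^2R^2/\eps^2$ calls of a first-order oracle. The exponent $1/2$ cannot be lowered, even when $MR/\eps$ is a large constant. The upper bound counts oracle calls only, and the method is not computationally efficient. The proof rests on a theorem that produces a common ellipsoid for two arbitrary convex functions.
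\end{abstract}

\maketitle

\section{Introduction}

First-order methods are attractive in large dimension because their complexity is governed by the regularity of the objective and not by the number of variables. Relative smoothness \cite{BBT,LFN} made it possible to measure this regularity against an arbitrary convex prox-function $d$. It is a local condition, $\nabla^2f\preceq L\nabla^2d$, and it can also be expressed through function values alone.

For the nonsmooth convex problem
\begin{equation}\label{main}
\min_{x\in Q}f(x),\qquad Q\subset\R^n,
\end{equation}
the corresponding notion is relative Lipschitz continuity \cite{Lu}. In the norm-free form used by Stonyakin, Alkousa, Titov, Savchuk and Gasnikov \cite{SATSG}, it reads
\begin{equation}\label{RL}
\langle\nabla f(x),x-y\rangle\le M\sqrt{2V(y,x)}\qquad\forall x,y\in Q,
\end{equation}
where $V$ is the Bregman divergence of $d$. If $V(x_*,x_0)\le R^2$, adaptive Mirror Descent then needs $O(M^2R^2/\eps^2)$ iterations in any dimension. To treat smooth and nonsmooth problems together, the authors of \cite{SATSG} pass from \eqref{RL} to inequalities for function values that contain both $V(y,x)$ and $V(x,y)$. This suggests asking what can be done when only the values of $f$ are assumed to be Lipschitz:
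\begin{equation}\label{PL}
|f(x)-f(y)|\le M\sqrt{V(x,y)+V(y,x)}\qquad\forall x,y\in Q.
\end{equation}
Condition \eqref{PL} is the exact counterpart of relative smoothness, since for twice continuously differentiable $d$ it means $\nabla f\nabla f^\top\preceq M^2\nabla^2d$. For the Euclidean prox-function it is the usual Lipschitz condition.

The closest earlier work is that on Riemann--Lipschitz continuity \cite{ABM}; see also \cite{AM,ZPSH}. There the subgradients are bounded in a local norm, but one also assumes that $V(y,x)$ dominates the squared local norm of $y-x$, which brings back \eqref{RL}. Without such an assumption, the best general estimate we know of is that of cutting-plane methods, which is linear in $n$ \cite{NY}. The lower bounds in \cite{DTAB,AO} concern acceleration for relatively smooth problems, where dimension-free rates do exist.

We show that replacing \eqref{RL} by \eqref{PL} costs at most a factor $n^{1/2+o(1)}$, whatever the feasible set and the prox-function are, and that a factor of this order can be necessary.

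Sect.~\ref{basic} contains the definitions. In Sect.~\ref{upper} we describe the method and state its complexity. Sect.~\ref{geom} presents the geometric theorem behind it, and Sect.~\ref{lower} gives the lower bound. The proofs are collected in the appendices.

The results can be summarized as follows.
\begin{itemize}
\item Let $Q$ be closed and convex, and let the Bregman ball of radius $R$ be bounded and contain a solution. Under \eqref{PL}, a randomized method solves \eqref{main} with $n^{1/2+o(1)}M^2R^2/\eps^2$ oracle calls. No strong convexity, symmetry, separability or self-concordance is assumed. Computations with the known $Q$ and $d$ are not counted.

\item We prove a statement about two arbitrary convex functions. Near a suitable point there is an ellipsoid on which the first function is almost affine, and in whose norm the centered random steps that barely increase the second function are short on average.

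\item For a suitable prox-function on the simplex, every randomized method needs $\Omega(\min\{n,\sqrt n\,MR/\eps\}/\ln n)$ calls, once $n$ and $MR/\eps$ exceed an absolute constant. So the exponent of the dimension is optimal. For objectives whose oscillation is at most $4\eps$, the bounds match in all parameters up to $n^{o(1)}$.
\end{itemize}

\section{Basic definitions and notations}\label{basic}

Throughout, $n\ge16$ and $Q\subset\R^n$ is closed and convex. A \emph{convex body} is a compact convex set with nonempty interior. The prox-function $d$ is convex and continuously differentiable on $Q$, and
$$
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .
$$
The objective $f$ is convex, continuous and subdifferentiable on $Q$, with minimal value $f^*$. At a point $x$ the oracle returns $f(x)$ and a subgradient $\nabla f(x)$ from an arbitrary fixed selection. A method knows $Q$, $d$ and the parameters of the class. It \emph{solves} a class of problems if, for each member of the class, its output satisfies $f(\widehat x)-f^*\le\eps$ with probability at least $1/2$. Repeating the method $\lceil\log_2(1/p)\rceil$ times and keeping the best point reduces the failure probability to $p$.

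\begin{definition}
We call $f$ \emph{pointwise $M$-relatively Lipschitz continuous} if \eqref{PL} holds.
\end{definition}

\begin{proposition}\label{equiv}
Condition \eqref{RL} implies \eqref{PL}, and \eqref{PL} is equivalent to
\begin{equation}\label{rev}
\langle\nabla f(x),y-x\rangle\le M\sqrt{2V(y,x)}\qquad\forall x,y\in Q.
\end{equation}
If $Q$ has interior points and $d\in C^2$, then \eqref{PL} is also equivalent to the inequality $\nabla f(x)\nabla f(x)^\top\preceq M^2\nabla^2d(x)$ on the interior of $Q$.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

Thus the two notions differ by a sign. Inequality \eqref{RL} controls the linearization of $f$ in the directions of descent, while \eqref{rev} controls it in the directions of ascent.

The letters $c,C$ denote positive absolute constants that may change from line to line. In the same way,
$$
\chi=\chi(n)=\exp\big(C\sqrt{\ln n\,\ln\ln n}\,\big)=n^{o(1)}.
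$$

\section{Randomized Method for Pointwise Relatively Lipschitz Continuous Convex Problems}\label{upper}

First let $Q$ be a convex body with $V(x,x_0)\le R^2$ for all $x\in Q$. Call $f$, together with its selection of subgradients, \emph{admissible} if it satisfies \eqref{PL} and $\max_Qf-f^*\le H$. Algorithm~\ref{alg} discretizes the problem and plays an optimal strategy in the resulting finite game. The work lies in bounding the value of this game. Proving the existence of a method by minimax duality and an analysis of posterior distributions is a known technique; see, for example, \cite{BDKP}.

\begin{algorithm}[!ht]
\caption{Minimax Method for Pointwise Relatively Lipschitz Continuous Problems.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $Q$, $d$, $M$, $R$, $H$, $0<\eps\le H$.
\STATE Shrink $Q$ towards an interior point by the factor $1-\frac{\eps}{2H}$ and call the result $Q_1$. Choose fine finite nets $X$ of $Q_1$ and $\Gamma$ of the set of possible subgradients on $Q_1$ (see Appendix B).
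\STATE The \emph{table} of an admissible $f$ assigns to $x\in X$ the symbol \texttt{stop} if $f(x)\le\min_{Q_1}f+\frac\eps2$, and the point of $\Gamma$ nearest to $\nabla f(x)$ otherwise.
\STATE A \emph{strategy} reads the entries of a table in an adaptive order. Its cost is the number of entries read, up to and including the first \texttt{stop}. Find the distribution on strategies with the least worst-case expected cost $N^*$, and draw a strategy from it.
\STATE Run this strategy for at most $\lceil2N^*\rceil$ steps, always answering with the rounded subgradient.
\ENSURE the queried point $\widehat x$ with the least value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thmH}
Let $Q$ be a convex body, let $V(x,x_0)\le R^2$ on $Q$, and let $0<\eps\le\min\{H,2MR\}$. Then the admissible problems can be solved with at most
$$
\chi(n)\,\sqrt n\;\frac{MRH}{\eps^2}
$$
oracle calls. The bound is attained by the cheaper of Algorithm~\ref{alg} and the method of centers of gravity.
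\end{theorem}

The assumptions on the oscillation of $f$ and on the boundedness of $Q$ can be removed.

\begin{theorem}\label{thmMain}
Let $Q$ be closed and convex, let the set $\{x\in Q:V(x,x_0)\le R^2\}$ be bounded, and let $0<\eps\le MR$. Then the pointwise $M$-relatively Lipschitz continuous problems having a solution $x_*$ with $V(x_*,x_0)\le R^2$ can be solved by a randomized method with at most
$$
\chi(n)\,\sqrt n\;\frac{M^2R^2}{\eps^2}
$$
oracle calls.
\end{theorem}
\begin{proof}
Both theorems are derived from Theorem~\ref{thmGeom} in Appendix B.
\end{proof}

\begin{remark}
The adaptive algorithms of \cite{SATSG} certify their accuracy by the linearizations they have collected. Under \eqref{PL} this may take order $n$ calls. Indeed, $f(x)=-\min_ix_i$ on $\{x\ge0:\sum_ix_i\le n\}$ satisfies \eqref{PL} with $M=1$ for a prox-function of oscillation at most $4e$. To see this, take $2e\Psi_A$ in \eqref{Psi} with $A=\{1,\dots,n\}$, $D=n$ and $v=1$. Here $f^*=-1$, while the maximum of any $n/2$ of the linearizations $-x_i$ has minimum at most $-2$.
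\end{remark}

\section{A Common Ellipsoid for Two Convex Functions}\label{geom}

For an ellipsoid $\mathcal E$ centered at the origin, let $\|\cdot\|_{\mathcal E}$ be the norm whose unit ball is $\mathcal E$.

\begin{theorem}\label{thmGeom}
Let $Q\subset\R^n$ be a convex body and let $d:Q\to[0,R^2]$ be convex and continuously differentiable. Let $t:\R^n\to[0,\infty]$ be closed, convex and infinite outside $Q$, with $\min t=0$. Let $1\le T\le n$ and $0<\sigma<1$. Then there are a point $m$ with $t(m)\le T$, a point $x$, and an ellipsoid $\mathcal E$ centered at the origin such that
\begin{enumerate}
\item[(i)] $x+\mathcal E\subset(1-\sigma)m+\sigma Q$;
\item[(ii)] $V(x+v,x)\le\chi R^2/n$ for all $v\in\mathcal E$;
\item[(iii)] every random vector $\Delta$ with $\E\Delta=0$ and $\E\,t(m+\Delta)\le t(m)+1$ satisfies
$$
\E\|\Delta\|_{\mathcal E}\le\frac{\chi\,n}{\sigma T}.
$$
\end{enumerate}
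\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

In our application, $m$ is the mean of the minimizer under a distribution on objectives. The number $t(m)$ says how many fewer calls the hardest distribution with this mean needs than the hardest distribution overall. One call moves the mean by a vector $\Delta$ as in (iii). By \eqref{rev} and (ii), a subgradient at $x$ is at most about $MR/\sqrt n$ on $\mathcal E$. Its scalar product with $\Delta$ is therefore at most about $MR\sqrt n/(\sigma T)$ in absolute value. On the other hand, an unsuccessful call makes this product at least of order $\eps$, which bounds $T$.

To prove Theorem~\ref{thmGeom}, we perturb the query point by the mean of a tilted log-concave measure. A penalized maximization then finds a point where $d$ is nearly affine and the sublevel sets of $t$, after subtraction of a tangent, are thin. Both properties may fail in a small number of directions. We repair these directions by adding a part of the sublevel set to the measure, and repeat the argument at a smaller scale. Each round loses a power of $\ln n$ and reduces the number of bad directions by a much larger factor.

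The scheme borrows from several known ideas. Repeated perturbed maximization appears in smooth variational principles \cite{BP}. Our penalty is the Cram\'er transform, which is the entropic barrier \cite{BE} in the case of a uniform measure. The repair applies a Lewis-type extremal argument \cite{Lewis} to the Wills functional \cite{Vitale}. The main external input is the Gaussian comparison theorem of Bizeul and Klartag \cite{BK}, which does not require central symmetry.

\section{Lower Bound for Pointwise Relatively Lipschitz Continuous Convex Problems}\label{lower}

\begin{theorem}\label{thmLow}
Let $n\ge C$, $MR/\eps\ge C$ and $Q=\{x\in\R^n_+:\sum_ix_i\le1\}$. There are a strictly convex $d\in C^2$ and a point $x_0$, with $V(x,x_0)\le R^2$ on $Q$, such that every randomized method solving the admissible problems with $H=4\eps$ makes at least
$$
\frac{c}{\ln n}\,\min\Big\{n,\ \sqrt n\,\frac{MR}{\eps}\Big\}
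$$
oracle calls in the worst case.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
The prox-function in Theorem~\ref{thmLow} is fixed in advance and completely known to the method. For $H=4\eps$ the method of centers of gravity needs $O(n)$ calls. Hence Theorems~\ref{thmH} and~\ref{thmLow} determine the worst-case complexity for this value of $H$, up to a factor $\chi(n)$, in the whole range of Theorem~\ref{thmLow}.
\end{remark}

\section*{Conclusions}

The pointwise form of relative Lipschitz continuity gives no dimension-free complexity. Still, at fixed relative accuracy it reduces the linear dependence on $n$ of cutting-plane methods to $n^{1/2+o(1)}$ on every convex feasible set with a bounded Bregman ball, and the exponent $1/2$ is optimal. We have not shown that this bound can be attained by a deterministic or polynomial-time method. When the oscillation of $f$ is much larger than $\eps$, our upper and lower bounds also differ in the power of $1/\eps$.

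\section*{Appendix A. The proof of Proposition \ref{equiv}}

For $x,y\in Q$ put $\varphi(s)=f(x+s(y-x))$ and $\psi(s)=d(x+s(y-x))$ on $[0,1]$. Both $\varphi$ and $\psi'$ are differentiable at almost every $s$. Apply any one of \eqref{RL}, \eqref{PL}, \eqref{rev} to the points with parameters $s$ and $s+h$, and let $h\to0$ from the appropriate side. This gives
\begin{equation}\label{seg}
\varphi'(s)^2\le M^2\psi''(s)\quad\text{for almost all }s.
\end{equation}
Conversely, assume \eqref{seg}. Since $\psi'$ is monotone,
$$
\int_0^1\psi''\le\psi'(1)-\psi'(0)=V(x,y)+V(y,x),
$$
and the Cauchy--Schwarz inequality gives \eqref{PL}. If $b=\langle\nabla f(x),y-x\rangle>0$, then $\varphi'\ge b$ by convexity. Hence $V(y,x)\ge\int_0^1(1-s)\psi''(s)\,ds\ge b^2/(2M^2)$, which is \eqref{rev}.

For $d\in C^2$, letting $y\to x$ in \eqref{rev} gives the matrix inequality at interior points. The matrix inequality in turn gives \eqref{seg} on interior segments. So \eqref{PL} holds in the interior, and on all of $Q$ by continuity. \qed

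\section*{Appendix B. The proofs of Theorems \ref{thmH} and \ref{thmMain}}

\begin{proof}[Proof of Theorem \ref{thmH}]
1) Put $\eps_1=\eps/2$. By convexity, $\min_{Q_1}f\le f^*+\eps_1$. The set $Q_1$ lies in the interior of $Q$, and $f$ has oscillation at most $H$ on $Q$. So the subgradients on $Q_1$ are bounded uniformly over the class. For $x\in Q_1$ let $[x]$ be a nearest point of $X$, and let $a$ be the rounding of $\nabla f([x])$. By uniform continuity we can choose the nets so fine that, for every admissible $f$, the table contains a \texttt{stop} and, for all $x,z\in Q_1$,
\begin{align}
\langle a,z-x\rangle&\le f(z)-f([x])+\eps_1/4,\label{net1}\\
\langle a,z-x\rangle&\le M\sqrt{2V(z,x)}+MR/\sqrt n.\label{net2}
\end{align}
The second inequality comes from \eqref{rev}.

The run in Algorithm~\ref{alg} coincides with the run on the table of $f$ until the first \texttt{stop}. By Markov's inequality it succeeds with probability at least $1/2$. It remains to bound $N^*$.

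2) There are finitely many tables. For each of them fix one objective $f$ having this table and one minimizer $x_f$ of $f$ on $Q_1$. For a distribution $\mu$ on tables, let $N(\mu)$ be the least expected cost of a strategy. This is a minimum of finitely many linear functions of $\mu$, and $N^*=\max_\mu N(\mu)$ by the minimax theorem. Put
$$
t(m)=N^*-\max\{N(\mu):\E_\mu x_f=m\},
$$
with $t(m)=\infty$ if there is no such $\mu$. The function $t$ is closed, convex and infinite outside $Q_1$, and $\min t=0$.

Let $\chi\ge1$ be as in Theorem~\ref{thmGeom}, and put
$$
\sigma=\frac{\eps_1}{4H},\qquad T=\frac{24\chi^{3/2}\sqrt n\,MR}{\sigma\eps_1}\ge\frac{2H}{\eps}.
$$
If $T>n$, the method of centers of gravity \cite{NY} needs at most $Cn\ln(2H/\eps)\le Cn\ln T\le CT\ln n$ calls, and we are done. So let $T\le n$. We claim that $N^*<2T+2$, which proves the theorem.

3) Suppose that $N^*\ge2T+2$. Apply Theorem~\ref{thmGeom} to $Q_1$, $t$ and the prox-function $V(\cdot,x_0)$, which has the same divergence as $d$. We obtain $m$, $x$ and $\mathcal E$. Let $\mu$ attain the maximum in the definition of $t(m)$, and draw a table from $\mu$. Let $a$ be its entry at $[x]$, let $\mu_a$ be the conditional distribution given $a$, and put $\Delta=\E[x_f\mid a]-m$. A strategy may read the entry at $[x]$ first and then continue optimally. Therefore
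$$
N(\mu)\le1+\E\big[\mathbf 1_{a\ne\mathtt{stop}}\,N(\mu_a)\big].
$$
It follows that $\E\,t(m+\Delta)\le N^*-\E N(\mu_a)\le t(m)+1$. Since $\E\Delta=0$, assertion (iii) applies. It also follows that
$$
\Prob(a\ne\mathtt{stop})\ge\frac{N^*-T-1}{N^*}\ge\frac12 .
$$

By (i) we can write $x=(1-\sigma)m+\sigma y$ with $y\in Q_1$. Let $a\ne\mathtt{stop}$, and use \eqref{net1} with $z=(1-\sigma)x_f+\sigma y$. This gives
$$
(1-\sigma)\langle a,x_f-m\rangle\le\sigma H-\eps_1+\eps_1/4=-\eps_1/2 .
$$
Averaging over $\mu_a$, we get $\langle a,\Delta\rangle\le-\eps_1/2$. On the other hand, \eqref{net2} and (ii) give $|\langle a,v\rangle|\le3MR\sqrt{\chi/n}$ for all $v\in\mathcal E$. Hence
$$
\frac{\eps_1}4\le3MR\sqrt{\frac\chi n}\;\E\|\Delta\|_{\mathcal E}\le\frac{3\chi^{3/2}\sqrt n\,MR}{\sigma T}=\frac{\eps_1}8,
$$
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMain}]
Let $Q_R=\{x\in Q:V(x,x_0)\le R^2\}$ and $z=(x_0+x_*)/2$. The three-point identity gives
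$$
V(z,x_0)+V(x_0,z)=\langle\nabla d(z)-\nabla d(x_0),x_*-z\rangle\le V(x_*,x_0)\le R^2 .
$$
So $f(x_0)-f^*\le2(f(x_0)-f(z))\le2MR$. For $x\in Q_R$ and $x_s=x_0+s(x-x_0)$, the same identity gives $V(x,x_s)\le R^2$. By \eqref{rev}, we have $(1-s)\frac{d}{ds}f(x_s)\le\sqrt2MR$ for almost all $s$.

Put $\eta=\eps/(4MR)$ and $Q'=x_0+(1-\eta)(Q_R-x_0)$. Then $\min_{Q'}f\le f^*+\eps/2$, and the oscillation of $f$ on $Q'$ is at most $H=MR(2+\sqrt2\ln(1/\eta))$. If $Q'$ has empty interior, pass to its affine hull and add dummy variables ranging over a cube.

When $MR/\eps\le n$, apply Theorem~\ref{thmH} to $Q'$ with accuracy $\eps/2$, and absorb the logarithm in $\chi$. Otherwise the method of centers of gravity needs at most $Cn\ln(4H/\eps)\le CM^2R^2/\eps^2$ calls.
\end{proof}

\section*{Appendix C. The proof of Theorem \ref{thmGeom}}

\subsection*{Notation and known facts}
In this appendix a \emph{measure} is a log-concave probability measure with a density. We write $\zeta$ for a standard Gaussian vector, $h_P(v)=\max_{a\in P}\langle a,v\rangle$ for the support function, $Z^\circ=\{a:h_Z(a)\le1\}$ for the polar, and $|a|_S^2=\langle a,Sa\rangle$. We use Pr\'ekopa's theorem and Gr\"unbaum's inequality, by which a half-space containing the mean of a measure has mass at least $1/e$. We also use the following results.

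\begin{enumerate}
\item[(F1)] Let $\xi$ be centered and log-concave with covariance $\Sigma$, and let $P\ni0$ be finite. Then $\E h_P(\xi)$ and $\E h_P(\Sigma^{1/2}\zeta)$ differ by a factor of at most $\Lambda=C\ln n$. This is \cite[Theorem 1.5]{BK}, whose upper half is due to \cite{EL}, combined with the bound of \cite{Klartag} on the KLS constant.
\item[(F2)] A log-concave density on $\R^i$ with covariance $\succeq\Id$ is at most $C^i$ everywhere \cite{KL}.
\item[(F3)] If $\Sigma$ is the covariance of the uniform measure on a convex body $Q$, then $\E h_Q(\Sigma^{-1/2}\zeta)\le Cn\ln^2n$. See \cite{Milman} and \cite[Corollary 1.7]{BK}.
\item[(F4)] If $\E e^{\langle a,\xi\rangle}\le e^{|a|_S^2/2}$ for all $a$, then $\E h_P(\xi)\le C\,\E h_P(S^{1/2}\zeta)$ for all finite $P$ \cite{Talagrand}.
\end{enumerate}

For a compactly supported measure $\pi$, the Cram\'er transform is
$$
I_\pi(y)=\sup_q\Big\{\langle q,y\rangle-\ln\int e^{\langle q,\cdot\rangle}d\pi\Big\}.
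$$
It is closed, convex and nonnegative, and it vanishes at the mean of $\pi$. It is smooth in the interior of the support and infinite elsewhere. If $\nu$ is any probability distribution with mean $y$, then $I_\pi(y)\le\KL(\nu\|\pi)$. Equality holds for the exponential tilt $\pi_y$ of $\pi$ with parameter $q=\nabla I_\pi(y)$, whose mean is $y$. The Cram\'er transform of $\pi_y$ is the Bregman divergence of $I_\pi$, which we denote by $V_\pi(\cdot,y)$.

For a set $K$, a matrix $S\succ0$ and $j\ge1$, define the restricted Gaussian width
$$
w_j(K;S)=\sup\big\{\E h_P(S^{1/2}\zeta):P\subset K,\ |P|\le e^{10j}\big\}.
$$
It is invariant under translations of $K$, positively homogeneous in $K$, and monotone in $K$ and in $S$. Taking two-point sets $P$ shows that
\begin{equation}\label{diam}
|a-a'|_S\le\sqrt{2\pi}\,w_j(K;S)\qquad\text{for }a,a'\in K.
\end{equation}

\subsection*{Four lemmas on log-concave measures}

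\begin{lemma}\label{lemA}
Let $\pi_0$ be a measure, let $Y$ be closed and convex, and let $j\ge1$. Suppose that every intersection of at most $e^{9j}$ closed half-spaces containing $Y$ has $\pi_0$-mass at least $3/4$. Then there is a compactly supported measure $\pi$ with $\Cov\pi\succeq c\Cov\pi_0$ and $\{I_\pi\le j\}\subset Y$.
\end{lemma}
\begin{proof}
Starting from $\R^n$, remove open half-spaces disjoint from $Y$ for as long as one of them removes mass greater than $e^{-9j}$. This stops after at most $e^{9j}$ steps, so the remaining convex set has mass at least $3/4$. Intersect it with a ball so large that mass $1/2$ remains, and let $\pi$ be $\pi_0$ conditioned on the result.

The density of $\pi$ is at most twice that of $\pi_0$. Applying (F2) to one-dimensional marginals of $\pi_0$ therefore gives $\Cov\pi\succeq c\Cov\pi_0$.

Suppose that $y\notin Y$ and $I_\pi(y)<\infty$. Choose an open half-space $O\ni y$ disjoint from $Y$. Then $\pi(O)\le2e^{-9j}$, while $\pi_y(O)\ge1/e$. Consequently
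$$
I_\pi(y)=\KL(\pi_y\|\pi)\ge(9j-\ln2)/e-\ln2>j.\qedhere
$$
\end{proof}

\begin{lemma}\label{lemB}
Let $\pi$ be a compactly supported measure with $\Cov\pi\succeq\Sigma\succ0$. Let $1\le j'\le j$ and $I_\pi(y)\le j/4$, and put
$$
Z=\{v:I_\pi(y+v)\le j,\ V_\pi(y+v,y)\le j'\}.
$$
Then $Z$ is a convex body with $0$ in its interior. Moreover, there is $0\prec S\preceq\Sigma$ with $\ln\det(\Sigma S^{-1})\le j$ and $w_{j'}(Z^\circ;S)\le C\ln n$.
\end{lemma}
\begin{proof}
The first assertion follows from the properties of $I_\pi$. We may assume that $\Sigma=\Id$. Let $q=\nabla I_\pi(y)$, and let $y+\xi$ have the law $\pi_y$. Put $Z_1=\{v:V_\pi(y+v,y)\le j'/4\}$. Since
$$
I_\pi(y+v)=I_\pi(y)+\langle q,v\rangle+V_\pi(y+v,y),
$$
the set $Z$ contains $Z_1\cap\{\langle q,\cdot\rangle\le j/2\}$. Hence $Z^\circ\subset\operatorname{conv}(Z_1^\circ\cup\{2q/j\})$.

Let $a\in Z_1^\circ$ and $r\ge1$. If the event $\langle a,\xi\rangle>r$ has positive probability, let $v$ be the conditional mean of $\xi$ on it. Then $v/r\notin Z_1$, so by convexity
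$$
rj'/4\le V_\pi(y+v,y)\le-\ln\Prob(\langle a,\xi\rangle>r).
$$
A union bound now gives $\E h_{P\cup\{0\}}(\xi)\le44$ whenever $P\subset Z_1^\circ$ and $|P|\le e^{10j'}$.

Next, $I_\pi(y)+\langle q,\xi\rangle$ is the log-likelihood ratio of $\pi_y$ and $\pi$, so its negative part has expectation at most $1$. Thus $\E\langle q,\xi\rangle_+=\E\langle q,\xi\rangle_-\le1+j/4$. Altogether, $\E h_{P\cup\{0\}}(\xi)\le47$ whenever $P\subset Z^\circ$ and $|P|\le e^{10j'}$. By (F1),
$$
w_{j'}(Z^\circ;\Cov\pi_y)\le47\Lambda .
$$

Let $C_0$ be the constant in (F2) and put $c_0=(2\pi eC_0^2)^{-1}$. Let $\lambda_1,\dots,\lambda_i$ be the eigenvalues of $\Cov\pi_y$ below $c_0$, and project both measures onto the span of the corresponding eigenvectors. The projection of $\pi$ has density at most $C_0^i$. The projection of $\pi_y$ has entropy at most $\frac12\sum_r\ln(2\pi e\lambda_r)$. Therefore
$$
\frac j4\ge\KL(\pi_y\|\pi)\ge\frac12\sum_{r\le i}\ln\frac{c_0}{\lambda_r}.
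$$
It remains to obtain $S$ from $c_0^{-1}\Cov\pi_y$ by truncating its eigenvalues at $1$.
\end{proof}

The next lemma is a short consequence of (F1). For recent sharp estimates of mean width, see \cite{PP}.

\begin{lemma}\label{lemC}
Let $\xi$ have density proportional to $e^{-\phi}$, where $\phi$ is convex with Lipschitz gradient, and let $\Sigma=\Cov\xi$. Then, for every finite $P$,
$$
\E h_P(\Sigma^{-1/2}\zeta)\le8\Lambda\,\E h_P(\nabla\phi(\xi)).
$$
\end{lemma}
\begin{proof}
After an affine change of variables, $\E\xi=0$ and $\Sigma=\Id$. Since $\E\nabla\phi(\xi)=0$, we may also translate $P$ so that $0\in P$. Take $\zeta$ independent of $\xi$, and put $b=1/(4\Lambda)$ and $\omega=\zeta+b\xi$. Given $\omega$, the density of $\xi$ is proportional to $\exp(-\phi(\xi)-|\omega-b\xi|^2/2)$. Integration by parts gives $\E[\nabla\phi(\xi)\mid\omega]=b\omega-b^2\E[\xi\mid\omega]$, that is,
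$$
\zeta=b^{-1}\E[\nabla\phi(\xi)\mid\omega]+b\,\E[\xi\mid\omega]-b\xi .
$$
By sublinearity of $h_P$, Jensen's inequality, and (F1) for $\pm\xi$,
$$
\E h_P(\zeta)\le4\Lambda\,\E h_P(\nabla\phi(\xi))+\tfrac12\E h_P(\zeta).\qedhere
$$
\end{proof}

\begin{lemma}[repair]\label{lemD}
Let $Z$ be a convex body with $0$ in its interior, let $K$ be nonempty, compact and convex, and let $j,\ell\ge1$. Suppose that $0\prec S\preceq S_*^{-1}$ and that, for some $\lambda,w,r>0$,
$$
w_j(Z^\circ;S)\le\lambda,\qquad w_\ell(K;S_*)\le w,\qquad-\ln\det(SS_*)\le r.
$$
Then there is a compactly supported measure $\pi$ such that
$$
\{I_\pi\le j\}\subset Z+K,\qquad w_\ell\big(K;(\Cov\pi)^{-1}\big)\le C(r+\lambda w)\ln n .
$$
\end{lemma}
\begin{proof}
For $B\succ0$ and a nonempty compact convex set $F$, put
$$
\phi_{F,B}(y)=\min_{z\in F}\tfrac12|y-z|^2_{B^{-1}}=\max_\eta\big\{\langle\eta,y\rangle-h_F(\eta)-\tfrac12|\eta|_B^2\big\}
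$$
and $W_B(F)=\ln\int e^{-\phi_{F,B}}$. The unique maximizer $\eta$ is $\nabla\phi_{F,B}(y)$.

By the second formula and Pr\'ekopa's theorem, $W_B(sF+s'F')$ is concave in $s,s'\ge0$. Its partial derivatives are $\E h_F(\nabla\phi(\xi))$ and $\E h_{F'}(\nabla\phi(\xi))$, where $\phi=\phi_{sF+s'F',B}$ and $\xi$ has density proportional to $e^{-\phi}$. Differentiation under the integral is justified by Gaussian decay. The tangent at $s=s'=0$ gives the McMullen--Vitale inequality \cite{Vitale}:
\begin{equation}\label{wills}
W_B(F)\le W_B(\{0\})+\E h_F(B^{-1/2}\zeta),\qquad W_B(\{0\})=\tfrac12\ln\det(2\pi B).
\end{equation}

Let $C_1$ be the constant in (F4), and put
$$
B=(4C_1\lambda)^{-2}S,\qquad B_1=(4C_1\lambda)^{-2}S_*^{-1}\succeq B .
$$
Let $\mathcal F$ be the family of nonempty compact convex sets $F\subset K$ with $\E h_F(S_*^{1/2}\zeta)\le w$. It is compact in the Hausdorff metric and closed under Minkowski convex combinations. Choose $F\in\mathcal F$ maximizing $W_B$. Put $\phi=\phi_{F,B}$, and let $\xi$ have density proportional to $e^{-\phi}$.

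Let $P\subset K$ with $|P|\le e^{10\ell}$. Then $\operatorname{conv}P\in\mathcal F$. We use, in this order, the optimality of $F$, concavity, the inequality $W_B\le W_{B_1}$, and \eqref{wills} for $B_1$:
\begin{align*}
\E h_P(\nabla\phi(\xi))&\le\E h_F(\nabla\phi(\xi))\le W_B(F)-W_B(\{0\})\\
&\le W_{B_1}(F)-W_B(\{0\})\le r/2+4C_1\lambda w .
\end{align*}
By Lemma~\ref{lemC}, $w_\ell(K;(\Cov\xi)^{-1})\le C(r+\lambda w)\ln n$.

It now suffices to check the hypothesis of Lemma~\ref{lemA} for the law of $\xi$ and $Y=Z+K$. Put $\xi'=B\nabla\phi(\xi)$. Then $\xi-\xi'$ is the nearest point of $F$, so it belongs to $K$. For every $a$,
$$
\phi(\xi-Ba)\le\phi(\xi)-\langle a,\xi'\rangle+\tfrac12|a|_B^2 .
$$
Translation invariance of Lebesgue measure then gives $\E e^{\langle a,\xi'\rangle}\le e^{|a|_B^2/2}$.

Take at most $e^{9j}$ half-spaces containing $Z+K$. Scale their outer normals $a$ so that $h_Z(a)=1$, and let $P\subset Z^\circ$ consist of these normals and $0$. If $\xi$ lies outside one of the half-spaces, then $\langle a,\xi\rangle>1+h_K(a)$ for its normal $a$, and so $h_P(\xi')>1$. By Markov's inequality and (F4), this has probability at most $C_1\E h_P(B^{1/2}\zeta)\le1/4$.
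\end{proof}

\subsection*{One localization step}
A \emph{configuration} with positive parameters $(\gamma,j,\ell,k)$, where $1\le\ell\le j$, consists of
\begin{itemize}
\item a weight $\alpha\in(0,1)$;
\item a closed convex function $u:\R^n\to[0,\infty]$ with $K=\{u\le1\}\subset Q$, and a point $m\in K$;
\item a compactly supported measure $\pi$ with covariance $\Sigma$, such that the set $Y=\{I_\pi\le j\}$ lies in $(1-\alpha)Q$.
\end{itemize}
We require that $w_\ell(K;\Sigma^{-1})\le k$, and that $0\le\tilde d\le\gamma$ on $\alpha K+Y$ for some function $\tilde d$ that differs from $d$ by an affine function.

\begin{lemma}[localization]\label{lemE}
Consider a configuration and $A>0$ with $u(m)+2/A\le1/4$, and let $1/j\le\beta\le1$. Then there are a point $m'$ with $u(m')\le u(m)+2/A$, a subgradient $p\in\partial u(m')$, a point $y$, and a convex body $Z$ with $0$ in its interior and $y+Z\subset Y$, such that the following holds. Put
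$$
x=\alpha m'+y,\quad U(z)=u(z)-u(m')-\langle p,z-m'\rangle,\quad K_\beta=\{z\in K:U(z)\le\beta\}.
$$
\begin{enumerate}
\item[(a)] $V(\cdot,x)\le2A\beta\gamma$ on $\alpha K_\beta+y+Z$.
\item[(b)] There is $0\prec S\preceq\Sigma$ with $\ln\det(\Sigma S^{-1})\le j$ and $w_{\beta j}(Z^\circ;S)\le C\ln n$.
\item[(c)] If $\beta\ell\ge1$, there is $0\prec S_*\preceq\Sigma^{-1}$ with $-\ln\det(\Sigma S_*)\le\ell$ and $w_{\beta\ell}(K_\beta;S_*)\le CA\beta k\ln n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every half-space containing $4k(K-m)^\circ$ can be written as $\{\langle a,\cdot\rangle\le4k\}$ with $a\in K-m$. By Markov's inequality, Lemma~\ref{lemA} applies to this set and the Gaussian measure $\mathcal N(0,\Sigma^{-1})$, with $\ell$ in place of $j$. After a dilation we obtain a compactly supported measure $\pi_*$ and an absolute constant $C_2$ such that
$$
\Cov\pi_*\succeq\Sigma^{-1},\qquad Y_*:=\{I_{\pi_*}\le\ell\}\subset C_2k\,(K-m)^\circ .
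$$
On the compact set $K\times Y\times Y_*$ consider the upper semicontinuous function
$$
\Phi(z,y,\eta)=\frac{\tilde d(\alpha z+y)}{\gamma}+\frac{\langle\eta,z-m\rangle}{C_2k}-A\Big[u(z)+\frac{I_\pi(y)}j+\frac{I_{\pi_*}(\eta)}\ell\Big].
$$
Let $(m',y,\eta)$ be a maximizer. The first two terms add up to at most $2$. At $z=m$ and the means of $\pi$ and $\pi_*$, the value of $\Phi$ is at least $-Au(m)$. Hence
$$
u(m')+\frac{I_\pi(y)}j+\frac{I_{\pi_*}(\eta)}\ell\le u(m)+\frac2A\le\frac14 .
$$
In particular, $y$ and $\eta$ are interior points of $Y$ and $Y_*$, so the corresponding partial gradients of $\Phi$ vanish.

Put $p=A^{-1}\big(\alpha\nabla\tilde d(x)/\gamma+\eta/(C_2k)\big)$. If $u(z)<\infty$, then $m'+s(z-m')\in K$ for small $s>0$. Maximality and the convexity of $u$ give
$$
s\langle p,z-m'\rangle+o(s)\le s\big(u(z)-u(m')\big).
$$
Thus $p\in\partial u(m')$.

All linear terms now cancel in the inequality $\Phi(z,y+v,\eta+v_*)\le\Phi(m',y,\eta)$. What remains is
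\begin{multline}\label{second}
\frac{V(\alpha z+y+v,x)}\gamma+\frac{\langle v_*,z-m'\rangle}{C_2k}\\
\le A\Big[U(z)+\frac{V_\pi(y+v,y)}j+\frac{V_{\pi_*}(\eta+v_*,\eta)}\ell\Big]
\end{multline}
for $z\in K$, $y+v\in Y$ and $\eta+v_*\in Y_*$.

Let $Z$ and $S$ be given by Lemma~\ref{lemB} for $\pi,\Sigma,y,j$ and $j'=\beta j$. This proves (b), and \eqref{second} with $v_*=0$ proves (a). If $\beta\ell\ge1$, let $Z_*$ and $S_*$ be given by Lemma~\ref{lemB} for $\pi_*,\Sigma^{-1},\eta,\ell$ and $\beta\ell$. Then \eqref{second} with $v=0$ gives $K_\beta-m'\subset2C_2A\beta k\,Z_*^\circ$, which proves (c).
\end{proof}

\subsection*{The iteration}
\begin{proof}[Proof of Theorem \ref{thmGeom}]
Put
$$
J=\Big\lfloor\sqrt{\ln n/\ln\ln n}\Big\rfloor,\qquad\delta=n^{-1/J},\qquad A=8(J+1),\qquad\sigma_1=\frac\sigma{J+2}.
$$
Then $J\ge1$ and $\delta\le1/2$. Let $L=C\ln^4n$ with a large constant $C$. Both $1/\delta$ and $L^J$ are bounded by a quantity of the form $\chi(n)$. At the cost of a factor $1/\delta$ in (iii), we round $T$ down so that $T=\delta^{-J_1}$ for an integer $J_1\in[0,J]$. Put $J_2=J-J_1$, so that $\delta^{-J_2}=n/T$.

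1) \emph{The initial configuration.} Take $\alpha=1-\sigma_1$, $u=t/T$, a minimizer $m$ of $t$, and the uniform measure $\pi$ on $\sigma_1Q$. By (F3), this is a configuration with parameters
$$
\gamma_0=R^2,\qquad j_0=n,\qquad\ell_0=T,\qquad k_0=Ln/\sigma_1 .
$$

2) \emph{One round.} We perform $J$ rounds, each as follows. Apply Lemma~\ref{lemE} with $\beta=\delta$, and put $\ell'=\max\{\delta\ell,1\}$. In items 3) and 5) we choose a closed convex $u'\ge0$ with $m'\in K':=\{u'\le1\}\subset K_\delta$, and a matrix $S_*\preceq\Sigma^{-1}$, such that
\begin{equation}\label{need}
-\ln\det(\Sigma S_*)\le\ell,\qquad w_{\ell'}(K';S_*)\le CA\delta k\ln n .
\end{equation}
We have $S\preceq\Sigma\preceq S_*^{-1}$ and $-\ln\det(SS_*)\le2j$. Apply Lemma~\ref{lemD} to $Z$ and $\sigma_1K'$, with $\delta j$ and $\ell'$ in place of $j$ and $\ell$. Let $\pi'$ be the resulting measure translated by $y$, and put $\alpha'=\alpha-\sigma_1$. The set $Y'=\{I_{\pi'}\le\delta j\}$ satisfies $Y'\subset y+Z+\sigma_1K'\subset(1-\alpha')Q$, and
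\begin{equation}\label{nest}
\alpha'K'+Y'\subset\alpha K_\delta+y+Z\subset\alpha K+Y .
\end{equation}
Take $V(\cdot,x)$ as the new $\tilde d$. Then $(\alpha',u',m',\pi')$ is a configuration with parameters
$$
\gamma'=L\delta\gamma,\qquad j'=\delta j,\qquad\ell',\qquad k'=L(j/\sigma_1+\delta k).
$$
By induction, after $i$ rounds we have
\begin{equation}\label{par}
j_i=\delta^in,\qquad\gamma_i=(L\delta)^iR^2,\qquad k_i\le\frac{(2L)^{i+1}j_i}{\sigma_1\delta}.
\end{equation}

3) \emph{The first $J_1$ rounds.} Here $\delta\ell\ge1$. Take $u'=u+U/\delta$. Then $K'\subset K_\delta$, and \eqref{need} follows from Lemma~\ref{lemE}(c). Since $u'(m')=u(m')$, we have $u(m)\le2i/A$ after $i$ rounds. So Lemma~\ref{lemE} remains applicable.

Denote by $\bar m$, $\bar u$ and $\bar K$ the point, the function and its sublevel set after these rounds. Then $\bar u\ge t/T$ and $\bar u(\bar m)\le1/4$, so $t(\bar m)\le T$. The point $\bar m$ will be the point $m$ of the theorem. Up to an affine function, $\bar u$ equals $(1+1/\delta)^{J_1}t/T=(1+\delta)^{J_1}t$.

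Let $\tau$ be the Minkowski functional of $\bar K-\bar m$. It is closed and sublinear, and may take the value $\infty$. By convexity, $\tau(v)\le1+2\bar u(\bar m+v)$. Hence every $\Delta$ as in (iii) satisfies
\begin{equation}\label{tau}
\E\,\tau(\Delta)\le1+2\big(\tfrac14+2^J\big)\le2^{J+2}.
\end{equation}

4) \emph{Freezing $\bar m$.} At this moment $\ell=1$ and $\alpha=1-(J_1+1)\sigma_1$. Replace $u$ by $\tau(\cdot-\bar m)$, which does not change $K$. Replace $\alpha$ by $\alpha-(1-\sigma)=(J_2+1)\sigma_1$, and translate $\pi$ by $(1-\sigma)\bar m$. Since $\bar m\in K$, the set $\alpha K+Y$ can only shrink. So we again have a configuration with the same parameters, and now
\begin{equation}\label{frozen}
\alpha K+Y\subset(1-\sigma)\bar m+\sigma Q .
\end{equation}
By \eqref{nest}, this inclusion persists in all later rounds.

5) \emph{The last $J_2$ rounds.} In these rounds $\ell=1$ and $u=\tau(\cdot-m)$ for a closed sublinear $\tau\ge0$. For $m'$ and $p$ from Lemma~\ref{lemE}, subadditivity gives
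$$
0\le U(m'+v)\le\tau(v)-\langle p,v\rangle .
$$
Put $\tau'(v)=(2\tau(v)-\langle p,v\rangle)/\delta$ and $u'=\tau'(\cdot-m')$. If $\tau'(v)\le1$, then $\tau(v)\le\delta$ and $U(m'+v)\le\delta$, and also $u(m'+v)\le1/4+\delta\le1$. Thus $K'\subset K_\delta$ and $K'-m'\subset\delta(K-m)$. So \eqref{need} holds with $S_*=\Sigma^{-1}$.

For a centered $\Delta$ we have $\E\tau'(\Delta)=(2/\delta)\E\tau(\Delta)$. By \eqref{tau}, after the last round every $\Delta$ as in (iii) satisfies
\begin{equation}\label{tau2}
\E\,\tau(\Delta)\le2^{2J+2}\,n/T .
\end{equation}

6) \emph{The ellipsoid.} By \eqref{par}, the final configuration has $j=\ell=1$, $\gamma\le\chi R^2/n$ and $k\le\chi/\sigma$. Apply Lemma~\ref{lemE} once more, with $\beta=1$. Part (b) gives $S\succeq\Sigma/e$. Together with \eqref{diam}, it gives $|a|_\Sigma\le C\ln n$ for all $a\in Z^\circ$. Hence $Z$ contains the ellipsoid
$$
\mathcal E=\{v:|v|_{\Sigma^{-1}}\le(C\ln n)^{-1}\}.
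$$
Since $x+Z\subset\alpha K+Y$, assertion (i) follows from \eqref{frozen}. Assertion (ii) follows from part (a).

Finally, \eqref{diam} applied to $K=m+\{\tau\le1\}$ gives $|v|_{\Sigma^{-1}}\le\sqrt{2\pi}\,k\,\tau(v)$ for all $v$. So $\|v\|_{\mathcal E}\le Ck\,\tau(v)\ln n$, and (iii) follows from \eqref{tau2}.
\end{proof}

\section*{Appendix D. The proof of Theorem \ref{thmLow}}

\begin{proof}
Let $D\le n/1400$ be a positive integer. We work on the rescaled simplex $Q=\{x\ge0:\sum_ix_i\le D\}$, with $M=1$ and $\eps=1/2$.

1) \emph{An expanding family.} There is an indexed family $\mathcal A$ of $2^D$ subsets of $\{1,\dots,n\}$, each of size at most $D$, such that
\begin{equation}\label{expand}
\text{any $k\le\tfrac n{100D}$ members of $\mathcal A$ cover at least $kD/2$ indices.}
\end{equation}
This is the standard random construction. Form each set from $D$ independent uniform indices. Among the $kD$ draws for $k$ given sets, each draw repeats an earlier one with conditional probability at most $1/100$. So \eqref{expand} fails with probability at most $\sum_{k\ge1}2^{kD}2^{kD}10^{-kD}<1$.

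2) \emph{The objectives.} For $A\in\mathcal A$ put $f_A(x)=-\min_{i\in A}x_i$. Since $D/2\le|A|\le D$, we have $-2\le f_A^*\le-1$ and $f_A\le0$. The oracle returns $-x_i$ and $-e_i$ for the first minimizing index $i$. Each query therefore has at most $n$ possible answers, and a deterministic method with $N$ calls has at most $n^N$ possible outputs.

If $x$ is a $\frac12$-solution for $f_A$, then $x_i\ge1/2$ for all $i\in A$. A point of $Q$ has at most $2D$ such coordinates. By \eqref{expand}, it is a $\frac12$-solution for at most four members of $\mathcal A$. Averaging over $\mathcal A$ and over the random choices of a successful method gives $4n^N\ge2^{D-1}$. Hence
\begin{equation}\label{count}
N\ge(D-3)/\log_2n .
\end{equation}

3) \emph{The prox-function at one scale.} Let $v_0$ be the least power of two that is at least $1400D/n$. Fix $v\in\{v_0,2v_0,\dots,1\}$ and put
\begin{equation}\label{Psi}
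\Psi_A(x)=v^2\Big(\sum_{i\in A}e^{-Dx_i/v}\Big)^{1/D}\in(0,2v^2].
\end{equation}
Let $p$ be the probability vector on $A$ proportional to $e^{-Dx_i/v}$, and let $i$ minimize $x_i$ over $A$. Then $p_i\ge1/D$. For any vector $h$, writing $\bar h=\sum_rp_rh_r$, we have
\begin{equation}\label{hess}
\langle\nabla^2\Psi_A(x)h,h\rangle=\frac{\Psi_A(x)}{v^2}\Big(\bar h^2+D\sum_rp_r(h_r-\bar h)^2\Big)\ge\frac12e^{-x_i/v}h_i^2 .
\end{equation}

Put $k=\lceil13/v\rceil$, so that $k\le14/v\le n/(100D)$. Put also $b(s)=\frac{8v^2}D(1-s/v)_+^3$, so that $b(s)\ge\frac8D(v^2-3vs)$. For a subfamily $\mathcal S\subset\mathcal A$ with $|\mathcal S|\le k$, define the convex $C^2$ function
$$
F_{\mathcal S}(x)=\sum_{A\in\mathcal S}\Psi_A(x)+\sum_{i\notin\bigcup\mathcal S}b(x_i).
$$
On $Q$ we have $F_\varnothing\ge nb(0)-24v$ and $F_{\mathcal S}\le nb(0)+28v$. If $|\mathcal S|=k$, then \eqref{expand} gives
$$
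F_{\mathcal S}-F_\varnothing\le2kv^2-4kv^2+24v\le-2v .
$$

Let $d_v=\vartheta\ln\sum_{\mathcal S}e^{F_{\mathcal S}/\vartheta}$, and give the subfamilies normalized weights proportional to $e^{F_{\mathcal S}(x)/\vartheta}$. For small $\vartheta>0$, the oscillation of $d_v$ on $Q$ is at most $53v$, and the subfamilies of size $k$ have total weight at most $1/2$ at every $x\in Q$. The Hessian of $d_v$ dominates the weighted average of the Hessians of the functions $F_{\mathcal S}$.

Suppose that $x_i=\min_{r\in A}x_r\in[v,2v]$, where $i\in A$. Then $b(x_r)=0$ for all $r\in A$. So adding $A$ to a subfamily of size less than $k$ increases its weight. It follows that the subfamilies containing $A$ have total weight at least $1/4$. By \eqref{hess}, $\nabla^2d_v(x)\succeq e_ie_i^\top/60$.

4) \emph{Summing over scales.} Put
$$
d(x)=60\Big(v_0^2\sum_{i=1}^ne^{-x_i/v_0}+\sum_vd_v(x)\Big).
$$
This function is strictly convex. Its first term gives $\nabla^2d(x)\succeq e_ie_i^\top$ when $x_i\le v_0$. Since $\min_{r\in A}x_r\le2$ on $Q$, item 3) covers all other cases. Hence $\nabla f_A\nabla f_A^\top\preceq\nabla^2d$ on $Q$, and every $f_A$ satisfies \eqref{PL} with $M=1$ by Proposition~\ref{equiv}. If $x_0$ minimizes $d$ on $Q$, then
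$$
V(x,x_0)\le d(x)-d(x_0)\le60(nv_0^2+106)\le C(1+D^2/n).
$$

For general $M,R,\eps$, multiply $f_A$ by $2\eps$ and $d$ by $4\eps^2/M^2$. Take $D=\lfloor c\min\{n,\sqrt n\,MR/\eps\}\rfloor$ with a small constant $c$. Then $V(x,x_0)\le R^2$ on $Q$, the oscillation of each objective is at most $4\eps$, and \eqref{count} proves the theorem.
\end{proof}

\end{document}
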